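# Minimax Regret for Bandits with General One-Hidden-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits whose mean reward is a one-hidden-layer ReLU network with $k$ neurons in dimension $d$. Signs and biases are allowed, and neurons may be arbitrarily small or arbitrarily close together. We ask only that each neuron be on, and also off, on at least a fraction $p$ of the domain, which is automatic for bias-free networks on the sphere. Among regret bounds polynomial in $k$, $d$ and $1/p$, we show that the optimal dependence on the horizon is $T^{3/4}$. It becomes $T^{2/3}$ when the output weights are positive, and $\sqrt T$ when the neurons are separated, whatever their signs. The upper bounds rest on a new inequality: every such network $g$ of bounded size satisfies $\|g\|_\infty^3\le \mathrm{poly}(k,d,1/p)\,\|g\|_2^2$. Least squares therefore learns these networks uniformly at rate $n^{-1/3}$, with no curse of dimensionality. The results cover piecewise linear activations, and polynomial guarantees provably fail for analytic activations and for two hidden layers.

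## 1 Introduction

A bandit algorithm acts where its model predicts a high reward, so the model must be accurate at points that the learner itself selects. For linear models, a small average error implies a small error everywhere. Neural networks can instead hide a large error on a tiny set. For this reason, a single biased ReLU can require exponentially many samples to optimize (Dong et al., 2021). Analyses based on the neural tangent kernel (Zhou et al., 2020) also suffer in high dimension, giving regret $\tilde O(T^{1-1/(2d)})$ (Kassraie & Krause, 2022).

Xu et al. (2024) obtained $\tilde O(\sqrt T)$ regret for one family of networks on the sphere. Their neurons have no bias, have unit norm, are pairwise separated, and all have output weight $+1$. The norm and separation conditions let them estimate each neuron. Positivity keeps the best action away from every kink, which reduces the problem to a linear bandit. They asked about piecewise linear activations, more complex activations, and deeper networks. Behind these questions is a more basic one: *which neural network bandits can be learned with polynomial dependence on width and dimension, and at what rate?*

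**Contribution.** We determine the optimal rate for one hidden layer. Each upper bound below holds up to a factor polynomial in $k,d,1/p$ and $\log T$, and also in $1/\alpha$ in the last row. No bound of that form has a smaller exponent.

| Reward class | Regret | Upper bound | Lower bound |
|---|---|---|---|
| Any signs, no separation | $T^{3/4}$ | Theorem 4.1 | Theorem 5.1(a,b) |
| Positive output weights, no separation | $T^{2/3}$ | Theorem 4.2 | Theorem 5.1(c) |
| Any signs, $\alpha$-separated neurons | $T^{1/2}$ | Theorem 4.3 | Linear bandits |

For example, *every* bias-free network of size at most one on the sphere admits regret $\tilde O(k^{5/2}d^{1/2}T^{3/4})$. To our knowledge, no bound polynomial in $k,d$ and sublinear in $T$ was known for this class.

Our main tool shows that *a random line segment sees a polynomial fraction of a network's maximum*, however its neurons cancel (Proposition 3.1). This converts average error into uniform error without identifying any individual neuron (Theorem 3.2).

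Piecewise linear activations are included, since they are sums of biased ReLUs. The other two questions of Xu et al. have negative answers in the minimax sense (Proposition 5.2).

### 1.1 Other Related Work

Earlier uniform guarantees for finite-width networks go through parameter recovery and need well-conditioned weights (Zhong et al., 2017; Xu et al., 2024). Uniform recovery from polynomially many samples is impossible at infinite width (Dong & Ma, 2023) and with two hidden layers (Berner et al., 2023). Theorem 3.2 gives a positive result for one hidden layer of finite width.

Restricting a network to a random line is an idea from model extraction (Milli et al., 2019). The closest technique is that of Chen et al. (2021), who learn arbitrary one-hidden-layer networks in Gaussian $L^2$ from noiseless queries. We borrow their observation that distant neurons have distant kinks on a random line. The duality argument that turns this into a comparison of norms is, to our knowledge, new.

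Our algorithms also use the secant refinement of Simchowitz et al. (2018), barycentric spanners (Awerbuch & Kleinberg, 2008), and the frozen activation patterns of Xu et al. (2024). The lower bounds follow the hidden-bump method (Kleinberg, 2004). The three-neuron bump also appears in Chen et al. (2021).

## 2 Problem Formulation

**Notation.** Write $z_+=\max(z,0)$. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides logarithms of all parameters. Let $K\subset\mathbb R^d$ be a known convex body with uniform distribution $\mu$. We write $\|\cdot\|_2$ for the $L^2(\mu)$ norm and $\|\cdot\|_\infty$ for the supremum norm. Every affine $h$ satisfies $\|h\|_\infty\le H\|h\|_2$ on $K$, with $H=d+1$ in general and $H=\sqrt{d+3}$ for the unit ball (Lemma F.1).

**ReLU Neural Network.** A network with $m$ neurons is a function

$$f=h_0+\sum_{i=1}^m\sigma_i\,(h_i)_+,\qquad \sigma_i\in\{\pm1\},\quad h_i\text{ affine}.$$

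Its *size* is $\sum_{i=0}^m\|h_i\|_\infty$. The magnitudes of the output weights are absorbed into the $h_i$. A unit whose activation is continuous and piecewise linear with $r$ breakpoints counts as $r$ neurons.

**Assumption 2.1 (Balance).** For a known $p\in(0,1/2]$, every $i\ge1$ satisfies $\mu(h_i\ge0)\ge p$ and $\mu(h_i\le0)\ge p$.

A polynomial dependence on $1/p$ is unavoidable (Proposition 5.2). We consider three classes.

- $\mathcal F$ consists of all balanced networks with at most $k$ neurons and size at most $1$.
- $\mathcal F^+\subset\mathcal F$ requires $\sigma_i=1$ for all $i$.
- $\mathcal F^\alpha\subset\mathcal F$, for a known $\alpha\in(0,1]$, requires $\|h_j\|_\infty\ge\alpha$ for every neuron $j$, and $\|h_j-\lambda h_i\|_\infty\ge\alpha$ for all distinct neurons $i,j$ and all $\lambda\in\mathbb R$.

All three classes are compact.

**ReLU Bandit.** In round $t\le T$ the learner picks $x_t\in\mathcal X$ and observes $f(x_t)+\xi_t$, where $\xi_t$ is conditionally centered and $1$-subgaussian. With $x^*$ a maximizer of $f$ on $\mathcal X$, the regret is

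$$R_T=\mathbb E\sum_{t=1}^T\big(f(x^*)-f(x_t)\big).$$

By default $\mathcal X=K$. In the *sphere model*, $K$ is the unit ball, $\mathcal X=S^{d-1}$, and all $h_i$ are linear. Balance then holds with $p=1/2$. A query at $x\in K$ can be simulated by playing $x/|x|$ (any action if $x=0$) and multiplying the observation by $|x|$. After division by $k$, the networks of Xu et al. with separation $\alpha_0$ lie in $\mathcal F^+\cap\mathcal F^\alpha$ in this model, with $\alpha=\alpha_0/(\sqrt2k)$.

## 3 Uniform Estimation for ReLU Neural Networks

Since $z_+=(z+|z|)/2$, a balanced network with at most $m$ neurons can be written as

$$g=\ell+\sum_i a_i|e_i|. \tag{1}$$

Here $\ell$ is affine, and the $e_i$ are balanced affine functions with $\|e_i\|_2=1$, distinct up to sign. Set $\varrho(e,e')=\min_\pm\|e\pm e'\|_2$ and define

$$N(g)=\sup_\phi\sum_i a_i\phi(e_i),\qquad \|g\|_*=\|\ell\|_2+N(g).$$

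The supremum is over functions $\phi$ that are bounded by $1$ and $1$-Lipschitz for $\varrho$. Thus $N$ is a transportation norm on the neurons, in which nearby neurons of opposite signs almost cancel.

For $\tau\in(0,1/2]$, a *random $\tau$-chord* is the segment $x(t)=X+t\tau(Y-X)$, $t\in[0,1]$, where $X,Y\sim\mu$ are independent.

**Proposition 3.1.** *Let $g$ be a balanced network with at most $m\ge 1$ neurons, and let $G(t)=g(x(t))$ be its restriction to a random $\tau$-chord. Put*

$$L=\log\frac{2m}{p\tau},\qquad M=\frac{Cm^3L^2}{(p\tau)^8},\qquad \pi_0=\frac{c(p\tau)^4}{L}.$$

*Then $\|g\|_\infty\le H\|g\|_*$, and with probability at least $\pi_0$,*

$$\|g\|_*\le M\|G\|_\infty .$$

The proof is in Appendix A. Neither $M$ nor $\pi_0$ depends on the dimension, the weights, or the distances between neurons.

Let $\nu$ be the law of a uniform point on a random $\frac12$-chord.

**Theorem 3.2.** *Every balanced network $g$ with at most $m$ neurons and size $B$ satisfies*

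$$\|g\|_\infty^3\le A_m\,B\,\|g\|_{L^2(\mathcal D)}^2$$

*in each of the following cases:*

1. *$\mathcal D=\nu$ and $A_m=\tilde O(m^9d^3p^{-28})$;*
2. *$\mathcal D=\mu$ and $A_m=\tilde O(m^9d^{31}p^{-28})$;*
3. *in the sphere model, $\mathcal D$ is uniform on $S^{d-1}$ and $A_m=\tilde O(m^9d)$.*

*Let $\hat f$ be the least squares estimator over a compact subclass of $\mathcal F$ containing $f$, computed from noisy observations at $n$ independent points drawn from $\mathcal D$. With probability at least $1-\delta$,*

$$\|\hat f-f\|_\infty=\tilde O\big((A_{2k}\,kd/n)^{1/3}\big).$$

The proof is in Appendix B. In case 3, linear functions show that the factor $d$ is necessary. The three-neuron bump $(\epsilon|x_2|-|x_1|)_+$ shows that the exponent $3$ is necessary.

## 4 Algorithms for ReLU Bandits

### 4.1 Algorithm Design

Proposition 3.1 reduces uniform estimation to estimation on chords. On a chord, a signed network can hide a bump of height and width $\epsilon$ anywhere, and finding it takes about $\epsilon^{-3}$ samples. A positive network is convex, so about $\epsilon^{-2}$ adaptive samples suffice. For a separated network, those samples can moreover be taken close to the optimal actions. These three costs lead to the three exponents.

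To *measure a point to accuracy $\eta$* means to average $\lceil C\eta^{-2}\log T\rceil$ fresh queries there. With probability at least $1-1/T$, every completed measurement has the stated accuracy. Each algorithm stops at round $T$, and plays arbitrarily if a required choice does not exist.

### 4.2 ETC-ReLU Algorithm

**Algorithm 1.** Query $n$ independent points from $\nu$, or from the uniform distribution on $S^{d-1}$ in the sphere model. Compute the least squares estimator $\hat f\in\mathcal F$. Play a maximizer of $\hat f$ in all remaining rounds.

**Theorem 4.1.** *For every $f\in\mathcal F$, Algorithm 1 with $n=\lceil(A_{2k}kd)^{1/4}T^{3/4}\rceil$ has*

$$R_T=\tilde O\big(k^{5/2}\,d\,p^{-7}\,T^{3/4}\big).$$

*In the sphere model, $R_T=\tilde O(k^{5/2}d^{1/2}T^{3/4})$.*

*Proof.* An exploration round costs at most $2$, and a later round costs at most $2\|\hat f-f\|_\infty$. Theorem 3.2 with $\delta=1/T$ gives $R_T\le2n+2+\tilde O\big(T(A_{2k}kd/n)^{1/3}\big)$. ∎

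### 4.3 Bisect-ReLU Algorithm

The *defect* of a function $G$ on $[a,b]$ is $\frac12(G(a)+G(b))-G(\frac{a+b}2)$.

**Algorithm 2** (parameters $J,\eta$).

1. Draw $J$ independent random $\frac12$-chords.
2. On each chord, process intervals recursively, starting from $[0,1]$. Measure the endpoints and midpoint of the interval to accuracy $\eta$. Bisect it if its length exceeds $\eta$ and its measured defect exceeds $2\eta$.
3. On each final interval, interpolate linearly between the endpoint measurements.
4. Choose $\hat f\in\mathcal F^+$ within $9\eta$ of the interpolant on every chord. Play a maximizer of $\hat f$ from then on.

**Theorem 4.2.** *For suitable $J,\eta$ and every $f\in\mathcal F^+$, Algorithm 2 has*

$$R_T=\tilde O\big(k^{8/3}\,d\,p^{-20/3}\,T^{2/3}\big).$$

*In the sphere model, $R_T=\tilde O(k^{8/3}d^{2/3}T^{2/3})$.*

*Proof Sketch.* Only intervals containing a kink are split, so a chord takes $\tilde O(k\eta^{-2})$ queries. By Proposition 3.1, agreement on polynomially many chords forces agreement everywhere. Appendix C gives the full proof.

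### 4.4 Elim-ReLU Algorithm

With negative weights the best action may lie on a kink, as it does for $(x_1)_+-|x_2|$. Then no neighborhood of the optimum is linear. We therefore sample just beside the kinks, at a distance that shrinks as we locate them.

For fixed signs $\sigma_i$ and $\theta=(\ell,h_1,h_2,\dots)$, write

$$f_\theta=\ell+\tfrac12\sum_i\sigma_i|h_i|,\qquad \|\theta\|=\|\ell\|_\infty+\sum_i\|h_i\|_\infty .$$

Given a set $\Theta$ of parameters, call a point $x$ *safe* if, for each $i$, the number $h_i'(x)$ has the same nonzero sign for all $\theta'\in\Theta$. At safe points, $f_{\theta'}(x)=\langle\Phi(x),\theta'\rangle$ for a known feature map $\Phi$ of dimension at most $D=(k+1)(d+1)$.

Appendix D sets the parameters $Q,\kappa,\delta_0$ used below. Each of $Q,1/\kappa,1/\delta_0$ is polynomial in $k,d,1/p,1/\alpha$.

**Algorithm 3.** Explore as in Algorithm 1, fitting over $\mathcal F^\alpha$, to obtain the signs $\sigma_i$ and an estimate $\hat\theta$ of accuracy $\delta_0/2$. Set

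$$\Theta=\{\theta':\|\theta'-\hat\theta\|\le\delta_0/2\},\qquad S=\{x\in\mathcal X:f_{\hat\theta}(x)\ge\max\nolimits_{\mathcal X} f_{\hat\theta}-2/Q\}.$$

Then, for $\epsilon=1/Q,\,1/(2Q),\,1/(4Q),\dots$, run the following phase.

1. Consider the safe points $(1-r)x+ry$ with $x\in S$, $y\in K$ and $0\le r\le Q\epsilon$. Select at most $D$ of them whose features form a spanner (Lemma F.3).
2. Measure the selected points to accuracy $\eta=\kappa\epsilon/(16D)$.
3. Remove from $\Theta$ every $\theta'$ for which $f_{\theta'}$ misses a measurement by more than $\eta$.
4. Pick any $\theta'\in\Theta$ and replace $S$ by $\{x\in S:f_{\theta'}(x)\ge\max_Sf_{\theta'}-\epsilon\}$.

**Theorem 4.3.** *For every $f\in\mathcal F^\alpha$, Algorithm 3 has*

$$R_T=\tilde O\big(\mathrm{poly}(k,d,1/p,1/\alpha)\,\sqrt T\big).$$

*Proof Sketch.* If kink $i$ passes near $x\in S$, there are two nearby safe points whose activation patterns differ only in neuron $i$. Comparing them determines $h_i(x)$ well enough to sample closer to the kink in the next phase. Up to polynomial factors, a phase has $\epsilon^{-2}$ rounds that each cost $\epsilon$. Appendix D gives the full proof.

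## 5 Lower Bounds

In this section the noise is standard Gaussian. The class $\mathcal F^\alpha$ contains linear rewards, so the exponent $1/2$ is optimal (Lattimore & Szepesvári, 2020, Chapter 24). The next theorem shows that the other two exponents are optimal too.

**Theorem 5.1.** *There are absolute constants $c,T_0$ such that every algorithm satisfies the following.*

*(a) On the unit ball, if $d\ge6$, $k\ge4$, $p\le1/3$ and $T\ge d^2$, then $\sup_{f\in\mathcal F}R_T\ge cT^{3/4}$.*

*(b) In the sphere model, if $T\ge T_0$ and $\min(k,d)\ge3\log_2T$, then $\sup_{f\in\mathcal F}R_T\ge cT^{3/4}/\log^3T$. This holds even if all neurons have equal norm and at most two have negative sign.*

*(c) Under the conditions of (b), $\sup_{f\in\mathcal F^+}R_T\ge cT^{2/3}/\log^3T$.*

Part (a) and Theorem 4.1 give the rate $\tilde\Theta(T^{3/4})$ for every fixed $k,d,p$ in this range. Parts (b) and (c), applied with $k,d$ of order $\log T$, exclude smaller exponents with polynomial prefactors even when there are no biases.

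Finally, polynomial guarantees fail if we drop balance, piecewise linearity, or the restriction to one hidden layer.

**Proposition 5.2.** *Every algorithm has the following worst-case regret.*

*(a) For one neuron on the unit ball with $p=4^{-d}$ and $d$ large, $R_T\ge cT$ whenever $T\le p^{-1/10}$.*

*(b) Let $\varphi$ be real analytic on $\mathbb R$ and not a polynomial, and let $k\ge2$. Consider rewards $\sum_{i=1}^ka_i\varphi(w_i^\top x)$ on $S^{d-1}$ with $\sum_i|a_i|\le1$ and $|w_i|\le1$. There is $c'=c'(k,\varphi)>0$ such that $R_T\ge c'T$ whenever $d\ge1/c'$ and $T\le c'd^{k-1}$.*

*(c) Consider bias-free ReLU networks on $S^{d-1}$, $d\ge2$, with hidden layers of widths $2d$ and $2$ and weights in $[-1,1]$. Then $R_T\ge T^{d/(d+1)}/(512d)$, even if every pre-activation is balanced with $p=1/5$.*

These three examples adapt known ones: (a) is from Dong et al. (2021), (b) uses the flat link functions of Huang et al. (2021), and (c) follows Berner et al. (2023). Appendix E proves both results.

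## 6 Conclusion

Balanced one-hidden-layer ReLU networks can be learned uniformly, and optimized from bandit feedback, with polynomially many samples. Separation and positivity affect the optimal regret exponent, which is $1/2$, $2/3$ or $3/4$, but neither is needed for polynomial guarantees.

Several questions remain. Our polynomial factors are not optimized, and on the class of Xu et al. their leading term $kd\sqrt T$ is smaller than ours. Our guarantees are statistical, and we do not claim efficient computation. Theorem 5.1(b,c) also leaves open the rates for bias-free networks when $T$ is exponential in $\min(k,d)$.

## A Proof of Proposition 3.1

### A.1 Intuition

The second derivative of $G$ has a point mass wherever the chord crosses a kink. With good probability, distances between crossing times are not much smaller than distances between the neurons. A Lipschitz test function on neurons then becomes a Lipschitz test function on $[0,1]$, and integration by parts bounds its pairing with $G''$. A chord may miss most neurons, so we first reweight the test function to correct for this in expectation.

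### A.2 Proof

Write $g$ as in (1), and put $N=N(g)$ and $\varrho_{ij}=\varrho(e_i,e_j)$. For a vector $\phi$ indexed by neurons, let

$$[\phi]=\max\Big\{\max_i|\phi_i|,\ \max_{i\ne j}\frac{|\phi_i-\phi_j|}{\varrho_{ij}}\Big\}.$$

Bounded Lipschitz functions extend from subsets, so $N=\max_{[\phi]\le1}\sum_ia_i\phi_i$. Entrywise products satisfy $[\phi\phi']\le2[\phi][\phi']$.

For $x\in K$ we have $[(|e_i(x)|)_i]\le H$ and $|\ell(x)|\le H\|\ell\|_2$. This proves $\|g\|_\infty\le H\|g\|_*$.

Let $\Lambda$ be the maximum of $|e(X)|$ and $|e(Y)|$ as $e$ ranges over the functions $e_i$ and $(e_i\pm e_j)/\|e_i\pm e_j\|_2$, $i<j$. There are at most $m^2$ such functions. For every $x$ on the chord and every $u>0$, the definition of $\Lambda$ and Lemma F.1(c) give

$$[(|e_i(x)|)_i]\le\Lambda,\qquad \mathbb P(\Lambda>u)\le Cm^2e^{-cu}. \tag{2}$$

In Steps 1–4 we assume $N>0$.

**Step 1: crossing weights.** Call neuron $i$ *crossed* if $e_i(x(0))\,e_i(x(1))<0$. In that case let $t_i\in(0,1)$ be its zero on the chord, and let $b_i=|e_i(x(1))-e_i(x(0))|$. Define

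$$\omega_i=\tfrac12|e_i(x(0))|+\tfrac12|e_i(x(1))|-|e_i(x(\tfrac12))|.$$

This is zero if $i$ is not crossed. If $i$ is crossed, then

$$\omega_i=\min\{|e_i(x(0))|,|e_i(x(1))|\}=b_i\min(t_i,1-t_i).$$

By (2), $[\omega]\le2\Lambda$. Put $q_i=\mathbb E\omega_i$. Since $\mathbb E|h(x(t))|\le\|h\|_2$ for affine $h$, we have $|q_i-q_j|\le2\varrho_{ij}$. We claim that

$$q_i\ge q:=c(p\tau)^2. \tag{3}$$

Let $U=e_i(X)$ and $V=e_i(Y)$. By Lemma F.1(b), after possibly replacing $e_i$ by $-e_i$, we have $\mathbb P(V\le-c_0)\ge1/4$ for an absolute $c_0\in(0,1]$.

The function $\bar F(u)=\mathbb P(U>u)$ is log-concave by Lemma F.1(d). Chebyshev's inequality gives $\bar F(-4)\ge15/16$. A nonzero balanced function is nonconstant, so $p\le\bar F(0)\le3/4$. Concavity of $\log\bar F$ now yields $\bar F(u)\le\bar F(0)e^{-u/20}$ for $u\ge0$. Hence

$$\mathbb P(0<U\le c_0\tau/2)\ge c_0p\tau/80.$$

By Lemma F.1(b), there is an absolute $c_1\in(0,c_0/2]$ such that $c_1p\tau\le U\le c_0\tau/2$ with probability at least $c_0p\tau/160$. If also $V\le-c_0$, then $e_i(x(1))=(1-\tau)U+\tau V\le-c_0\tau/2$, and so $\omega_i\ge c_1p\tau$. Independence of $U$ and $V$ gives (3).

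**Step 2: reweighting.** Let $\phi$ attain $N$. Put $\chi_i=\phi_i/q_i$ and

$$Z=\sum_ia_i\chi_i\omega_i,$$

so that $\mathbb EZ=N$. Step 1 gives $[(1/q_i)_i]\le2/q^2$ and hence $[\chi]\le4/q^2$. The vector $\chi\omega$ is itself a test function, so

$$|Z|\le[\chi\omega]\,N\le16\Lambda N/q^2 .$$

Let $E=\{Z\ge N/2\}$. Then $\mathbb E[Z\mathbf 1_E]\ge N/2$. Dividing by $N$, we get for every $u>0$

$$q^2/32\le\mathbb E[\Lambda\mathbf 1_E]\le u\,\mathbb P(E)+\mathbb E(\Lambda-u)_+ .$$

By (2), the last term is at most $q^2/64$ when $u=CL$. Therefore $\mathbb P(E)\ge cq^2/L$.

**Step 3: separation of crossing times.** We show that for $i\neq j$ and $s>0$,

$$\mathbb P\big(i,j\text{ are crossed and }|t_i-t_j|\le s\varrho_{ij}\big)\le Cs. \tag{4}$$

If $i$ is crossed, then $e_i(X)/e_i(Y)=-\tau t_i/(1-\tau t_i)$. The map $t\mapsto\tau t/(1-\tau t)$ is $2$-Lipschitz on $[0,1]$. Condition on $Y$, and consider the affine function $h=e_i/e_i(Y)-e_j/e_j(Y)$. The event in (4) implies $|h(X)|\le2s\varrho_{ij}$. On the other hand,

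$$\|h\|_2\ge\frac{\sqrt{1-\langle e_i,e_j\rangle^2}}{|e_i(Y)|}\ge\frac{\varrho_{ij}}{\sqrt2\,|e_i(Y)|}.$$

Lemma F.1(b) bounds the conditional probability by $Cs|e_i(Y)|$. Averaging over $Y$ proves (4).

Take $s=c'q^2/(m^2L)\le 1$ with $c'$ small. By a union bound, with probability at least $\pi_0$ the event $E$ holds and $|t_i-t_j|>s\varrho_{ij}$ for all crossed pairs. Fix such a chord.

**Step 4: integration by parts.** On the crossing times, the map $t_i\mapsto\chi_i$ is bounded by $[\chi]$ and is $([\chi]/s)$-Lipschitz. Extend it to a function $\bar\chi$ on $[0,1]$ with the same bounds, and set

$$\psi(t)=\bar\chi(t)\min(t,1-t).$$

Then $\psi(0)=\psi(1)=0$ and $|\psi'|\le2[\chi]/s$ almost everywhere. The step function $G'$ jumps by $2a_ib_i$ at $t_i$. Hence

$$N\le2Z=\sum_{i\text{ crossed}}2a_ib_i\psi(t_i)=-\int_0^1G'\psi'\,dt\le\frac{2[\chi]}s\int_0^1|G'|\,dt .$$

Since $G$ has at most $m+1$ affine pieces, $\int|G'|\le2(m+1)\|G\|_\infty$. We conclude that

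$$N\le Cm^3Lq^{-4}\|G\|_\infty. \tag{5}$$

**Step 5: the affine part.** By Lemma F.1(b) and (2), with probability at least $1/2$,

$$|G(0)|\ge|\ell(X)|-\Lambda N\ge c\|\ell\|_2-CLN.$$

Suppose $\|\ell\|_2\ge C_1LN$ for a large absolute constant $C_1$. Then $|G(0)|\ge c\|g\|_*/4$ on this event, which suffices. Otherwise $N>0$ and $\|g\|_*\le(1+C_1L)N$, so (5) completes the proof. ∎

## B Proof of Theorem 3.2

**Step 1: the inequality.** Let $h_0,\dots,h_m$ be the affine functions defining $g$. Put $B_2=\sum_i\|h_i\|_2\le B$ and $\Gamma=\sum_i(|h_i(X)|+|h_i(Y)|)$.

Both $\|G\|_\infty$ and the Lipschitz constant of $G$ are at most $\Gamma$. So $|G|\ge\|G\|_\infty/2$ on an interval of length $\|G\|_\infty/(2\Gamma)$, and

$$\int_0^1G^2\,dt\ge\frac{\|G\|_\infty^3}{8\Gamma}.$$

By Lemma F.1(c), $\Gamma\le CLB_2$ except with probability $\pi_0/2$. Let $\nu_\tau$ be the law of a uniform point on a random $\tau$-chord. Taking expectations and applying Proposition 3.1 gives

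$$\|g\|_\infty^3\le C\,H^3M^3L\,\pi_0^{-1}B_2\,\|g\|_{L^2(\nu_\tau)}^2=\tilde O\big(H^3m^9(p\tau)^{-28}\big)\,B_2\,\|g\|^2_{L^2(\nu_\tau)}.$$

Case 1 follows with $\tau=1/2$.

For case 2, take $\tau=1/(d+1)$. Given $Y$ and $t$, the point $x(t)$ is uniform on a copy of $K$ that is scaled by $1-t\tau$ and contained in $K$. Thus $\nu_\tau\le(1-\tau)^{-d}\mu\le e\mu$.

For case 3, take $\tau=1/2$. Here $H=\sqrt{d+3}$ and $B_2=B/\sqrt{d+2}$. Since $\nu$ is rotation invariant and $g$ is positively homogeneous, $\|g\|_{L^2(\nu)}\le\|g\|_{L^2(\mathcal D)}$.

**Step 2: least squares.** Cover each of the $k+1$ affine functions by a volume argument, and enumerate the signs. This shows that for $\eta\le1$, any subclass of $\mathcal F$ contains an $\eta$-net $\mathcal N_\eta$ in $\|\cdot\|_\infty$ with

$$\log|\mathcal N_\eta|\le Ckd\log(2k/\eta). \tag{6}$$

For $f'$ in the class, put $g=f'-f$ and $W_t(f')=g(x_t)^2-2\xi_tg(x_t)$. Since $|g|\le2$, conditionally on the past we have

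$$\mathbb Ee^{-W_t/4}\le\mathbb Ee^{-g(x_t)^2/8}\le\exp\big(-\|g\|_{L^2(\mathcal D)}^2/16\big).$$

By Markov's inequality and a union bound, with probability at least $1-\delta/2$, every $f'\in\mathcal N_{1/n}$ satisfies

$$\sum_tW_t(f')\ge\frac n4\|f'-f\|^2_{L^2(\mathcal D)}-4\log\frac{2|\mathcal N_{1/n}|}\delta .$$

We have $\sum_tW_t(\hat f)\le0$. So the net point $f'$ nearest to $\hat f$ has $\sum_tW_t(f')\le4+2\max_t|\xi_t|$, which is $\tilde O(1)$ with probability at least $1-\delta/2$. Hence $\|\hat f-f\|^2_{L^2(\mathcal D)}=\tilde O(kd/n)$.

Finally, $\hat f-f$ is a balanced network with at most $2k$ neurons and size at most $2$. Step 1 gives the claim. ∎

## C Proof of Theorem 4.2

Let $\eta\le1$, and take $M,\pi_0$ from Proposition 3.1 with $m=2k$ and $\tau=1/2$. Let $\mathcal N_\eta$ be a net of $\mathcal F^+$ as in (6), and set $J=\lceil\pi_0^{-1}\log(T|\mathcal N_\eta|)\rceil$. We work on the event that all measurements are accurate.

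**Step 1: one chord.** The restriction $G$ of $f$ is convex and $1$-Lipschitz, with at most $k$ kinks. Measured defects have error at most $2\eta$. So a bisected interval has positive defect and contains a kink in its interior. At most $k$ intervals are therefore bisected at each depth, and $O(k\log(2/\eta))$ points are measured.

A final interval has defect at most $4\eta$. On it, the secant minus $G$ is nonnegative and concave, and vanishes at the endpoints. Its maximum is at most twice its midpoint value, hence at most $8\eta$. The interpolant is thus within $9\eta$ of $G$. In particular, $f$ is a valid choice in line 4.

**Step 2: all of $K$.** Apply Proposition 3.1 and a union bound. With probability at least $1-1/T$, for every $f'\in\mathcal N_\eta$, the maximum of $|f'-f|$ over the $J$ chords is at least $\|f'-f\|_\infty/(HM)$.

For the net point nearest to $\hat f$, that maximum is at most $19\eta$. Hence $\|\hat f-f\|_\infty\le20HM\eta$, and

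$$R_T=\tilde O\big(k^2dp^{-4}\eta^{-2}+Hk^3p^{-8}\eta T\big).$$

Balancing the two terms gives $\tilde O\big(k^{8/3}(dH^2)^{1/3}p^{-20/3}T^{2/3}\big)$. If the balancing value of $\eta$ exceeds $1$, this bound already follows from $R_T\le2T$. ∎

## D Proof of Theorem 4.3

Set

$$b=\frac{c\alpha p^2}{kH},\qquad\beta=\frac{b^2}2,\qquad Q=\frac{10k}{\beta^2},\qquad\kappa=\frac1{20kQ},\qquad\delta_0=\frac\kappa{8Q}.$$

**Step 1: the initial estimate.** Put $a=\alpha/(2H)$ and $\zeta=\min\{a^3/4,\ \delta_0a^2/(14kH)\}$. Proposition 3.1 implies $\|g\|_*\le M\|g\|_\infty$. So by Theorem 3.2, $\tilde O(\mathrm{poly}(k,d,1/p,1/\alpha))$ rounds give $\|\hat f-f\|_*\le\zeta$ with probability at least $1-1/T$.

Write $f$ and $\hat f$ as in (1). In each network, the coefficients $a_i=\sigma_i\|h_i\|_2/2$ have magnitude in $[a,1/2]$, and distinct neurons are at $\varrho$-distance at least $2a$.

Let $r=2\zeta/a\le a/2$. If no neuron of $\hat f$ were within $r$ of $e_i$, the test function $(r-\varrho(\cdot,e_i))_+$ would give $N(\hat f-f)\ge ar>\zeta$. The same holds with the networks exchanged. Their neurons are therefore matched bijectively within distance $r$.

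Label the matched pairs by $i$. The test function $(a-\varrho(\cdot,e_i))_+$ vanishes on all other pairs, and gives

$$|a_i-\hat a_i|\le(\zeta+r/2)/a\le2\zeta/a^2<a.$$

So the signs agree. After replacing $h_i$ by $-h_i$ where needed, which leaves $f_\theta$ unchanged, we have $\|h_i-\hat h_i\|_2\le6\zeta/a^2$. Also $\|\ell-\hat\ell\|_2\le\zeta$. Thus $f=f_\theta$ with $\|\theta-\hat\theta\|\le7kH\zeta/a^2\le\delta_0/2$.

**Step 2: isolating one kink.** For each $i$ there are $z_i,w_i^+,w_i^-\in K$ with

$$h_i(z_i)=0,\qquad|h_j(z_i)|\ge\beta\ \ (j\ne i),\qquad\pm h_i(w_i^\pm)\ge\beta. \tag{7}$$

To see this, draw independent $X,Y\sim\mu$ and put $\lambda_j=h_j(X)/h_i(X)$. With probability at least $p^2$ we have $h_i(X)>0>h_i(Y)$. By Lemma F.1, each of

$$|h_i(X)|,\qquad |h_i(Y)|,\qquad |(h_j-\lambda_jh_i)(Y)|\quad(j\ne i)$$

is below $b$ with probability at most $CbH/\alpha$. For $c$ small, some outcome has the required signs and all these quantities at least $b$.

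Take $w_i^+=X$ and $w_i^-=Y$, and let $z_i$ be the zero of $h_i$ between them. Then

$$|h_j(z_i)|=\frac{h_i(X)\,|(h_j-\lambda_jh_i)(Y)|}{h_i(X)-h_i(Y)}\ge\frac{b^2}2 .$$

**Step 3: the invariants.** Assume that Step 1 succeeds and all measurements are accurate. For $\theta'\in\Theta$ write $\dot h_j=h_j'-h_j$ and $\dot\ell=\ell'-\ell$, and note that $\|\theta'-\theta\|\le\delta_0$. We show that at the start of phase $\epsilon$:

- **(I1)** $\theta\in\Theta$, $x^*\in S$, and $f(x^*)-f(x)\le4\epsilon$ for all $x\in S$.
- **(I2)** $|\dot h_j(x)|\le2\kappa\max\{\epsilon,|h_j(x)|\}$ for all $\theta'\in\Theta$, $x\in S$ and $j$.

Both hold initially, because $\delta_0\le2\kappa/Q\le1/Q$. Suppose they hold at phase $\epsilon$. Consider $x'=(1-r)x+ry$ with $x\in S$, $y\in K$ and $r\le Q\epsilon$.

*If $|h_j(x')|\ge\epsilon/2$ for all $j$, then $x'$ is safe.* Indeed, $(1-r)|h_j(x)|\le|h_j(x')|+Q\epsilon$, so (I2) gives

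$$|\dot h_j(x')|\le2\kappa\big(\epsilon+|h_j(x')|+Q\epsilon\big)+Q\epsilon\delta_0<|h_j(x')|.$$

The true $\theta$ survives line 3. By the spanner property, every survivor $\theta'$ satisfies $|f_{\theta'}(x')-f(x')|\le4D\eta=\kappa\epsilon/4$ at each safe $x'$ of this form. Evaluating $\dot\ell$ and the $\dot h_j$ at $x$ in place of $x'$ changes this difference by at most $2r\delta_0\le\kappa\epsilon/4$. Therefore

$$\Big|\dot\ell(x)+\tfrac12\sum_j\sigma_j\operatorname{sign}(h_j(x'))\,\dot h_j(x)\Big|\le\frac{\kappa\epsilon}2. \tag{8}$$

**Step 4: maintaining (I2).** Fix $x\in S$ and a neuron $i$. If $|h_i(x)|>\epsilon$, the bound needed for the next phase already holds. So suppose $|h_i(x)|\le\epsilon$.

Put $\rho'=2\epsilon/\beta$. Choose $\rho\in[0,4k\rho'/\beta]$ such that

$$|h_j(x)+\rho h_j(z_i)|\ge2\rho'\qquad\text{for all }j\ne i.$$

This is possible because, by (7), each of the at most $k-1$ conditions excludes an interval of length at most $4\rho'/\beta$. Note that $\rho+\rho'\le Q\epsilon\le1$. Define

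$$x^\pm=\frac{x+\rho z_i+\rho'w_i^\pm}{1+\rho+\rho'}.$$

For $j\ne i$, the values $h_j(x^+)$ and $h_j(x^-)$ have the same sign and magnitude at least $\rho'/2\ge\epsilon/2$. Also $\pm h_i(x^\pm)\ge(\rho'\beta-\epsilon)/2=\epsilon/2$.

Both points are therefore safe, and their sign patterns differ only at $i$. Subtracting the two instances of (8) gives $|\dot h_i(x)|\le\kappa\epsilon$. This is (I2) for $\epsilon/2$.

**Step 5: maintaining (I1).** Fix $x\in S$. Let $x'=x$ if $|h_j(x)|>\epsilon$ for all $j$. Otherwise let $x'$ be a point $x^+$ from Step 4. In both cases $x'$ is safe.

If $|h_j(x)|>Q\epsilon$, then $h_j(x)$, $h_j'(x)$ and $h_j(x')$ share a sign. Such a neuron contributes to $f_{\theta'}(x)-f(x)$ exactly its term in (8). Every other neuron has $|\dot h_j(x)|\le2\kappa Q\epsilon$ by (I2). Hence

$$|f_{\theta'}(x)-f(x)|\le\kappa\epsilon/2+2k\kappa Q\epsilon\le\epsilon/2 .$$

Line 4 therefore keeps $x^*$, and keeps only actions with gap at most $2\epsilon$. This is (I1) for $\epsilon/2$.

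**Step 6: regret.** A query at $(1-r)x+ry$ costs at most $4r$ more than playing $x$. This includes the projection onto $S^{d-1}$ in the sphere model. Each round of phase $\epsilon$ thus costs at most $8Q\epsilon$.

The phase lasts at most $\min\{T,\ CD^3\kappa^{-2}\epsilon^{-2}\log T\}$ rounds, so it costs at most $CQD^{3/2}\kappa^{-1}\sqrt{T\log T}$. A completed phase lasts at least $\epsilon^{-2}$ rounds, so there are $O(\log T)$ phases. Adding the cost of Step 1 and of the failure events proves the theorem. ∎

## E Proofs of Theorem 5.1 and Proposition 5.2

### E.1 A Testing Lemma

**Lemma E.1.** *Let $f_0$ be a reward function with gap $\Delta=\max f_0-f_0$, and let $u$ be a random function. Suppose that $\max(f_0+u)\ge\max f_0+\gamma$ always, and that*

$$\mathbb E_u\,u(x)^2\le\beta(\Delta(x)+\gamma)\ \text{ for all }x\in\mathcal X,\qquad\beta\le\min\Big\{\frac\gamma{64},\frac1{8\gamma T}\Big\}.$$

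*Then every algorithm has regret at least $\gamma T/8$ on $f_0$ or on some $f_0+u$.*

*Proof.* Assume the regret on $f_0$ is at most $\gamma T$. Writing $\mathbb E_0$ for expectation under $f_0$, we have

$$\mathbb E_u\mathbb E_0\sum_tu(x_t)^2\le2\beta\gamma T.$$

By the chain rule, the average KL divergence from the law of the history under $f_0$ to its law under $f_0+u$ is at most $\beta\gamma T\le1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

Let $E_u$ be the event that $u(x_t)\ge\gamma/2$ in at least $T/2$ rounds. By Markov's inequality, its average probability under $f_0$ is at most $16\beta/\gamma\le1/4$. Its average probability under $f_0+u$ is therefore at most $1/2$. Outside $E_u$, at least $T/2$ rounds each cost at least $\gamma/2$ under $f_0+u$. ∎

Dividing $f_0$ and $u$ by $B\ge1$ preserves the hypotheses, with $\gamma/B$ and $\beta/B$. We may therefore normalize the size at the end of each construction.

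### E.2 Proof of Theorem 5.1(a)

Write $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$. Let $f_0=-|s|=s-(2s)_+$, so that $\Delta=|s|$. Put $\kappa=1/(18\sqrt d)$ and $\gamma=cT^{-1/4}$. Since $T\ge d^2$, we have $\gamma\le\kappa$ for small $c$.

Draw $v$ uniformly from $S^{d-2}$ and, independently, $\lambda$ uniformly from $[1,2]$. Let $h=\lambda s+\kappa(v^\top y-1)$ and

$$u=(h+\gamma v^\top y)_++(h-\gamma v^\top y)_+-(2h)_+=\big(\gamma|v^\top y|-|h|\big)_+ .$$

The network $f_0+u$ has four neurons and size at most $12$. It equals $\gamma$ at $(0,v)$.

Each pre-activation has the sign of $s$ when $|s|>3\kappa$. The density of $s$ under $\mu$ is at most $\sqrt d$, so $\mu(|s|\le3\kappa)\le1/3$. All neurons are thus balanced with $p=1/3$.

Now fix $x$. If $u(x)\ne0$, then $|h(x)|<\gamma$. This forces $v^\top y>1-r$, where $r=2(|s|+\gamma)/\kappa$. Given $v$, the probability over $\lambda$ that $|h(x)|<\gamma$ is at most

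$$\min\{1,2\gamma/|s|\}\le\frac{3\gamma}{|s|+\gamma}.$$

We also have

$$\mathbb E\big[(v^\top y)^2\,\mathbf 1\{v^\top y>1-r\}\big]\le Cr^2/d.$$

For $r\ge1/2$ this follows from $\mathbb E(v^\top y)^2\le1/(d-1)$. For $r<1/2$, Lemma F.2 and $d\ge6$ bound the left side by $(2r)^2(3/4)^{(d-6)/2}$. Combining the two estimates,

$$\mathbb Eu(x)^2\le\gamma^2\cdot\frac{3\gamma}{|s|+\gamma}\cdot\frac{Cr^2}d\le C'\gamma^3(\Delta(x)+\gamma).$$

For $c$ small, Lemma E.1 applies with $\beta=C'\gamma^3$. ∎

### E.3 Proof of Theorem 5.1(b,c)

**Step 1: a reward with many maximizers.** Let $n=\lceil\log_2T\rceil$, and let $(s,y_1,\dots,y_n)$ be the first $n+1$ coordinates of $x$. Put

$$f_0=s_++\sum_{j=1}^n|y_j|.$$

This is a sum of $2n+1$ positive unit neurons, with maximum $\sqrt{n+1}$.

Call $x$ *near-optimal* if $\Delta(x)\le(n+1)^{-5/2}/200$. The squared distance from $(s_+,|y_1|,\dots,|y_n|)$ to $\mathbf 1/\sqrt{n+1}$ is at most $2\Delta(x)/\sqrt{n+1}$. So at a near-optimal point, each of these coordinates is within $(n+1)^{-3/2}/10$ of $(n+1)^{-1/2}$. In particular,

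$$s>0,\qquad\sum_j\big|s-|y_j|\big|\le s/4. \tag{9}$$

**Step 2: a hyperplane through one maximizer.** Draw $v\in\{\pm1\}^n$ and $\lambda\in[1,2]^n$ uniformly and independently. Let

$$h(x)=\frac1n\sum_j\lambda_j(s-v_jy_j).$$

This linear form has Euclidean norm $\|h\|\in[1,\sqrt8]$. It vanishes at the maximizer $x_v=(1,v)/\sqrt{n+1}$.

Fix $x$. Except with probability $2^{-n}\le1/T$, some $j$ has $v_jy_js\le0$, and hence $|s-v_jy_j|\ge|s|$. For such $v$:

- **(i)** The probability over $\lambda$ that $|h(x)|<\epsilon|s|$ is at most $2n\epsilon$, for any $\epsilon>0$.
- **(ii)** If $x$ is near-optimal, then (9) gives $nh(x)\ge s-2(s/4)$, that is, $h(x)\ge s/(2n)$.

**Step 3: proof of (c).** Let $u=\epsilon\,(s/(2n)-h)_+$, with $\gamma=cn^{-2}T^{-1/3}$ and $\epsilon=2n\sqrt{n+1}\,\gamma$. Then $u(x_v)=\gamma$ and $0\le u\le4\epsilon$. By (ii), and since $1/T\le\gamma$ for large $T$,

$$\mathbb Eu(x)^2\le16\epsilon^2\big(1/T+200(n+1)^{5/2}\Delta(x)\big)\le Cn^{11/2}\gamma^2(\Delta(x)+\gamma).$$

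Lemma E.1 applies for small $c$ and large $T$. The networks have at most $2n+2\le k$ neurons, all positive, and size $O(n)$. Normalizing the size gives (c).

**Step 4: proof of (b).** Let $\gamma=n^{-2}T^{-1/4}$ and $\epsilon=4\sqrt{n+1}\,\gamma$. For large $T$ we have $T^{-1/2}\le\epsilon\le1/(400n)$. Define three unit linear forms by

$$g_1=\frac{h+\epsilon s}{\|h+\epsilon s\|},\qquad g_2=\frac{h-\epsilon s}{\|h-\epsilon s\|},\qquad g_0=\frac{g_1+g_2}{\|g_1+g_2\|}.$$

The first two denominators lie in $[1/2,3]$, so $\|g_1-g_2\|\le8\epsilon$. Let

$$u=(g_1)_++(g_2)_+-2(g_0)_+=u_1-u_2,$$

where

$$u_1=\min(|g_1|,|g_2|)\,\mathbf 1\{g_1g_2<0\},\qquad u_2=(2-\|g_1+g_2\|)\,(g_0)_+ .$$

The parallelogram law gives $0\le u_2\le32\epsilon^2$. The function $u_1$ lies in $[0,2\epsilon]$ and vanishes unless $|h|<\epsilon|s|$. At the hidden maximizer,

$$u(x_v)\ge\frac{\epsilon}{3\sqrt{n+1}}-32\epsilon^2\ge\gamma .$$

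Use (ii) at near-optimal points and (i) elsewhere. This gives

$$\mathbb Eu(x)^2\le4\epsilon^2\big(1/T+2n\epsilon\cdot200(n+1)^{5/2}\Delta(x)\big)+1024\epsilon^4\le Cn^5\gamma^3(\Delta(x)+\gamma).$$

Lemma E.1 applies for large $T$. Counting $g_0$ twice, $f_0+u$ has $2n+5\le k$ unit neurons, two of them negative. Dividing by $2n+5$ gives (b). ∎

### E.4 Proof of Proposition 5.2

In each part we apply Lemma E.1 with $f_0=0$. The vector $v$ is uniform on $S^{d-1}$.

**(a)** Let $u=(v^\top x-1/2)_+$ and $\gamma=1/2$. The active region contains a ball of radius $1/4$, so the neuron is balanced with $p=4^{-d}$. Lemma F.2 allows $\beta=\frac12(3/4)^{(d-1)/2}$. Since $4^{1/10}<(4/3)^{1/2}$, the hypotheses hold for large $d$ and $T\le p^{-1/10}$.

**(b)** Choose $a\in\mathbb R^k$ with $\sum_i|a_i|=1$ and $\sum_ia_i(i/k)^j=0$ for $0\le j\le k-2$. Vandermonde matrices are invertible, so $a_k\ne0$. Put $F(t)=\sum_ia_i\varphi(it/k)$. Then $|F(t)|\le C_{k,\varphi}|t|^{k-1}$ on $[-1,1]$.

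As $j\to\infty$, the sum $\sum_ia_i(i/k)^j$ tends to $a_k$. Since $\varphi$ has infinitely many nonzero Taylor coefficients, $F$ is not identically zero near $0$. After a change of sign, $\gamma=\max_{[-1,1]}F>0$. For $u(x)=F(v^\top x)$ we have $\mathbb Eu(x)^2\le C'_{k,\varphi}d^{-(k-1)}$, and the claim follows.

**(c)** Let $v_1,\dots,v_d$ be a uniformly random orthonormal basis, and let $\gamma=T^{-1/(d+1)}/(64d)$. Define

$$W=\frac1{d-1}\sum_{j\ge2}|v_j^\top x|,\qquad V=(-v_1^\top x)_+-W,$$

$$u=\big(V+\gamma(v_1^\top x)_+\big)_+-V_+=(\gamma v_1^\top x-W)_+ .$$

This network has the stated architecture and maximum $\gamma$. If $u(x)>0$, then $v_1^\top x>0$ and $1-(v_1^\top x)^2\le(d\gamma)^2$. By Lemma F.2, this has probability at most $(d\gamma)^{d-1}\le1/64$. So Lemma E.1 applies with $\beta=\gamma(d\gamma)^{d-1}$.

It remains to check balance in the second layer. By homogeneity we may take $x$ Gaussian. The Gaussian tail is convex on $[0,\infty)$, so Jensen's inequality gives

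$$\mathbb P(V\ge0)\ge\mathbb P\big(\mathcal N(0,1)\ge\sqrt{2/\pi}\big)>1/5.$$

Both pre-activations are nonnegative on this event. Both are nonpositive on $\{v_1^\top x>0,\ u=0\}$, which has probability at least $1/2-1/64$. ∎

## F Useful Lemmas

**Lemma F.1.** *Let $\mu$ be uniform on a convex body in $\mathbb R^d$, let $h\ne0$ be affine, and let $u>0$.*

*(a) $\|h\|_\infty\le(d+1)\|h\|_2$. On the unit ball, $\|h\|_\infty\le\sqrt{d+3}\,\|h\|_2$.*

*(b) $\mu(|h|\le u\|h\|_2)\le Cu$.*

*(c) $\mu(|h|>u\|h\|_2)\le Ce^{-cu}$.*

*(d) The function $t\mapsto\mu(h>t)$ is log-concave.*

*Proof.* A convex body with mean zero and identity covariance lies in the ball of radius $\sqrt{d(d+2)}$ (Kannan et al., 1995, Theorem 4.1). The unit ball has covariance $I/(d+2)$. Part (a) follows by affine invariance and Cauchy–Schwarz. Part (b) is the degree-one case of Carbery & Wright (2001, Theorem 8). Part (c) is Borell's lemma (Borell, 1974). Part (d) follows from Prékopa (1973). ∎

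**Lemma F.2.** *If $v$ is uniform on $S^{n-1}$ with $n\ge2$, and $t\in[0,1]$, then $\mathbb P(v_1\ge t)\le(1-t^2)^{(n-1)/2}$.*

*Proof.* The variable $1-v_1^2$ has the $\mathrm{Beta}(\frac{n-1}2,\frac12)$ law. Its density relative to $\mathrm{Beta}(\frac{n-1}2,1)$ is increasing, so its distribution function is at most $z^{(n-1)/2}$. ∎

**Lemma F.3** (Awerbuch & Kleinberg, 2008). *Every bounded subset of $\mathbb R^D$ has a spanner: at most $D$ of its elements, of which every element is a linear combination with coefficients in $[-2,2]$.*

*Proof.* Working in the span of the set, choose a basis from the set whose absolute determinant is at least half the supremum. Then apply Cramer's rule. ∎
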